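# Even very rough minimization of decision trees is hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decision tree minimization asks for a smallest decision tree that computes the same function as a given one. The problem is known to be NP-hard, even to approximate within a constant factor.

We prove that trees having an equivalent tree of size $k$ cannot be efficiently distinguished from trees having none of size $k^{(\log k)^{1-\varepsilon}}$, unless NP has quasi-polynomial time algorithms. It follows that, on inputs of size $N$, no efficient algorithm finds a tree within a factor $N/2^{(\log N)^{1/2+\varepsilon}}$ of the minimum. If 3SAT cannot be solved in time $2^{n^{o(1)}}$, the losses $(\log k)^{\varepsilon}$ and $(\log N)^{\varepsilon}$ can be replaced by powers of $\log\log k$ and $\log\log N$.

Apart from these losses the result is optimal: the gap $k^{\Omega(\log k)}$ and the factor $N/2^{O(\sqrt{\log N})}$ can be handled in polynomial time.

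## 1 Introduction

A decision tree computes a boolean function by testing attributes, one at a time, until it reaches a leaf holding the value. One function may have trees of very different sizes. We study how much of this difference an efficient algorithm can remove.

Zantema and Bodlaender [17] proved that it is NP-complete to decide whether a given tree has an equivalent tree of size at most $k$, and they asked about approximation. Sieling [15] excluded every constant factor, unless P = NP. For inputs of size $N$, amplification by the parity of independent copies also excludes the factors $2^{(\log N)^\gamma}$ with $\gamma<1$, unless NP has quasi-polynomial time algorithms. See [15] and the later treatment by Koch, Strassle and Tan [9]. These are the strongest published bounds known to us.

The known algorithms are far from these bounds. If a tree of size $k$ exists, the method of Ehrenfeucht and Haussler [5] finds one of size $k^{O(\log k)}$. We show that this weak guarantee is close to the best possible. For a function $g$, consider the following problem $\mathsf{Gap}(g)$.

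> Given a decision tree and a number $k$, distinguish the case that some equivalent tree has size at most $k$ from the case that all equivalent trees have size greater than $k^{(\log k)/g(k)}$.

For $g(k)=\log k$ this is the problem of [17], and for constant $g$ it can be solved in polynomial time. Our main theorem gives hardness for almost the whole range in between.

- For every $0<\varepsilon\le 1$, the problem $\mathsf{Gap}((\log k)^\varepsilon)$ is NP-hard under quasi-polynomial time reductions.
- For some constant $c$, the problem $\mathsf{Gap}((\log\log k)^c)$ has no quasi-polynomial time algorithm, unless 3SAT can be solved in time $2^{n^{o(1)}}$. For larger $g$, the time needed is doubly exponential in a power of $g$.

Under the same assumption as before, the excluded factor thus rises from $2^{(\log N)^\gamma}$ to $N/2^{(\log N)^{1/2+\varepsilon}}$, and the exponent $1/2$ cannot be lowered. The assumptions are stronger than P $\ne$ NP. Section 4 shows that polynomial time reductions cannot be expected for such gaps.

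The proof has two parts. First we turn a game between a prover and a verifier into a boolean function. The function has a small tree if the prover can confine the play to few states. It has only large trees if the number of states he needs doubles with every step. Next we build such a game from a formula. An unsatisfiable formula forces the prover to give conflicting answers, and the game compresses these answers without losing the conflicts.

Several ingredients are borrowed. The compression uses the sum-check technique [11] and the condenser of Kalev and Ta-Shma [7], on a schedule familiar from dynamic data structures [12]. Our function contains a tournament, as does the sink function of [4]. It postpones an expensive verification, as cheat sheets do [1]. The lower bound on tree size is a Prover–Delayer argument in the style of [13, 3].

As emphasized in [17], our problem differs from fitting a small tree to training examples. In that setting hardness of approximation goes back to [6], and quasi-polynomial gaps are obtained in [8] from a conjecture on parameterized set cover. Those reductions leave the function unspecified outside the examples, whereas we have to supply a tree for it on all instances.

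Section 2 fixes the notation, Section 3 proves the main theorem, and Section 4 shows in what sense it is sharp.

## 2 Basic definitions

All attributes are binary and all logarithms have base 2. A *decision tree* is a leaf $0$ or $1$, or has the form $p(T,U)$. The latter behaves as $T$ if the attribute $p$ is 1, and as $U$ otherwise. Two trees are *equivalent* if they compute the same function. Equivalence can be tested in polynomial time [16].

The *size* of a tree is its number of leaves. This is one more than the number of internal nodes counted in [17]; the difference is immaterial here. We write $\mathsf{minsize}(f)$ for the least size of a tree computing $f$, and $\mathsf{minsize}(T)$ if $f$ is given by a tree $T$. The size of the input tree is denoted by $N$. *Quasi-polynomial* in $N$ means $2^{(\log N)^{O(1)}}$.

In $\mathsf{Gap}(g)$ we assume that $g$ is nondecreasing and computable in polynomial time, and that $g(2k)\le 2g(k)$ and $1\le g(k)\le\log k$ for large $k$. Rounding in expressions such as $(\log k)^\varepsilon$ is suppressed.

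We use the following standard consequence of the PCP theorem [2] and parallel repetition [14].

> **Label cover.** From a 3-CNF formula $F$ of length $n$ and a number $0<\delta\le 1/2$ one can construct, in time $n^{O(\log(1/\delta))}$, a bipartite graph on sets $X,Y$, an alphabet $\Sigma$, and a map $\pi_{xy}:\Sigma\to\Sigma$ for each edge $xy$. All vertices of $X$ have the same positive degree. A labelling $\sigma:X\cup Y\to\Sigma$ *satisfies* $xy$ if $\pi_{xy}(\sigma(x))=\sigma(y)$. If $F$ is satisfiable, some labelling satisfies all edges. Otherwise no labelling satisfies more than a fraction $\delta$ of them.

Fix an integer $t\ge2$, and put
$$D=3t,\qquad \eta=\frac1{4t^3}.$$
A *game* has finitely many *states*, divided into layers $V_0=\{\mathit{root}\},V_1,\dots,V_D$. The states of $V_D$ are *final*. Every state in $V_a$ with $a<D$ has a possibly empty set of *moves* and a nonempty set of *challenges*. Each pair of a move and a challenge leads to a *successor* in $V_{a+1}$. All states are reachable from the root. The game has *branching* $B\ge 2$ if every state has at most $B$ such pairs.

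A *strategy* is a set $S$ of states, containing the root, such that every non-final state of $S$ has a move all of whose successors lie in $S$.

A move is *good* for a set $W$ of states if at least a fraction $\eta$ of the challenges lead into $W$. The set $W$ is *closed* if it contains every state having a move that is good for $W$. For $Z\subseteq V_b$, let $\mathrm{cl}(Z)$ be the smallest closed set containing $Z$. It consists of $Z$ and of those states in earlier layers that have a move good for $\mathrm{cl}(Z)$.

The game is *spreading* if, for all $a<b$ and $Z\subseteq V_b$,
$$\mathrm{cl}(Z)\cap V_a\neq\emptyset\quad\Longrightarrow\quad \#Z\ge 2^{b-a}.$$
Whether $u\in\mathrm{cl}(Z)$ depends only on the states of $Z$ that are reachable from $u$. So if $u\in\mathrm{cl}(Z)\cap V_a$ in a spreading game, then $Z$ contains at least $2^{b-a}$ states reachable from $u$. Note also that in a spreading game every singleton is closed.

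## 3 The main result

We first associate a function with a game of branching $B$, and bound its minimal size in two lemmas.

Every move at a non-final state $u$ gives a *rule*. Its *head* is $u$, and its *body* is the set of successors under that move. Every final state is the head of one rule with an empty body. A set of states *violates* a rule if it contains the head and is disjoint from the body.

A set of states containing the root has *cost at most* $j$ if it is a subset of a set grown from $\{\mathit{root}\}$ by adding, at most $j$ times, a successor of a state already present. A *pattern* is a set of cost at most $2D$. The numbers of states, rules and patterns are all $(tB)^{O(t)}$.

Take $t+1$ copies of the game. For every copy $i$ and state $v$ there is an attribute $x(i,v)$. For every unordered pair $\{(i,R),(i',R')\}$, where $i\ne i'$ are copies and $R,R'$ are rules, there is an attribute called a *match*. Its value says which of the two sides wins. Define $f_i$ by

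> $f_i=1$ if and only if $\{v\mid x(i,v)=1\}$ is a pattern and, for every rule $R$ violated by this pattern, $(i,R)$ wins all its matches.

Let $f=f_1\vee\dots\vee f_{t+1}$.

**Lemma 1** *A decision tree for $f$ can be constructed in time $(tB)^{O(t^2)}$. If the game has a strategy with $K$ states, then $\mathsf{minsize}(f)\le(tBK)^{O(t)}$.*

**Proof:** To compute $f_i$, test the attributes $x(i,\cdot)$ in a fixed order, and stop with 0 as soon as no pattern fits. Once a pattern has been read, test the required matches one by one, and stop at the first loss. There is one accepting path per pattern, and every internal node lies on such a path. So this tree has size at most $M=(tB)^{O(t)}$. Replacing the 0-leaves successively by the trees for the other copies gives a tree for $f$ of size at most $M^{t+1}$.

Now let $S$ be a strategy with $K$ states. For each copy $i$, test $x(i,v)$ for $v\in S$, from the last layer to the first, until a 1 is found. If none is found then $f_i=0$, since patterns contain the root. Otherwise let $v$ be the state found. Some rule $R_i$ with head $v$ has its body in $S$, and this rule is violated by $\{v'\mid x(i,v')=1\}$. These tests have at most $(K+1)^{t+1}$ outcomes.

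As long as two copies $i,i'$ remain, test the match between $(i,R_i)$ and $(i',R_{i'})$. The function of the losing copy is 0, so that copy can be discarded. After at most $t$ matches at most one copy remains, and we compute its function as above. The total size is at most $(K+1)^{t+1}2^tM$. □

**Lemma 2** *If the game is spreading and every pattern violates some rule, then $\mathsf{minsize}(f)\ge2^{t^2}$.*

**Proof:** Suppose that a tree $U$ of size less than $2^{t^2}$ computes $f$. We may assume that no attribute is repeated on a path. We walk down $U$, answering its tests.

For every copy $i$ we keep a pattern $P_i$, a bound $c_i<2D$ on its cost, and a family of closed sets with union $W_i$. Initially $P_i=\{\mathit{root}\}$, $c_i=0$, and the family is empty. The copy is *live* while $c_i<D$. Once it is no longer live, its data stay fixed. We maintain three invariants.

1. The answers given to $x(i,\cdot)$ agree with $P_i$, and $P_i\cap W_i=\emptyset$. If $i$ is live, $W_i$ contains every $v$ for which $x(i,v)$ was answered 0.
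2. If a match was tested while both its copies were live, then for each of its sides $(i,R)$, the head of $R$ is in $W_i$ or the body of $R$ meets $P_i$. In particular $P_i$ does not violate $R$.
3. If a match was tested while exactly one of its copies was live, that copy won.

*While two copies are live, we are not at a leaf.* To see this, complete the attributes $x(i,\cdot)$ according to the patterns $P_i$. If $i$ is live and $P_i$ violates $R$, then $(i,R)$ has lost no match, by invariants 2 and 3. So the untested matches can be chosen to make $f=1$.

To obtain $f=0$, choose for every $i$ a rule $R_i$ violated by $P_i$. Then choose for every $i$ a live copy $i'\ne i$ and a rule $R'\neq R_{i'}$. (There are at least two rules: $\{\mathit{root}\}$ violates one, and adding a state of its body gives a pattern that violates another.) By invariants 2 and 3, the match between $(i,R_i)$ and $(i',R')$ is untested or was lost by $(i,R_i)$. These matches are distinct for distinct $i$, because $R'\ne R_{i'}$. So we can let every $(i,R_i)$ lose, which gives $f=0$. This proves the assertion.

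The walk is divided into *phases*. We start a new phase whenever at least two copies are live. Every phase will at least halve the number of leaves below us, so at most $t^2$ phases are started. Every phase adds at most $D+1$ sets to each family. Hence a family never has more than $t^2(D+1)\le1/\eta$ members.

A phase starts with empty sets $Z_{i,b}\subseteq V_b$, for all live $i$ and $1\le b\le D$. Their closures count as members of the family of $i$. During the phase we answer $x(i,v)$ according to $P_i$. If $i$ is live and $v\in V_b\setminus(P_i\cup W_i)$, we also add $v$ to $Z_{i,b}$. A match with exactly one live copy is won by that copy, and a match with none is answered arbitrarily. The invariants hold until one of the following two events ends the phase.

*Case 1: an addition to $Z_{i,b}$ makes $\mathrm{cl}(Z_{i,b})$ meet $P_i$.* Let $u\in V_a$ be a common state. Then $a<b$, since $Z_{i,b}$ is disjoint from $P_i$. So $Z_{i,b}$ contains at least $2^{b-a}$ states reachable from $u$. They were answered 0 at distinct nodes of the path followed in this phase, and the 1-subtrees of these nodes are disjoint. For one of these states, say $v$, the 1-subtree has at most a fraction $2^{-(b-a)}$ of the leaves that were below us at the start of the phase.

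We go back to the moment just before the test of $x(i,v)$, restore all data to their values at that moment, and answer 1. We add $v$ to $P_i$ and increase $c_i$ by $b-a$. At that moment $v\notin W_i$, so the invariants hold.

*Case 2: a match between two live copies is tested.* We go to a child having at most half of the leaves. Then we treat both sides $(i,R)$ as follows. Let $u$ be the head of $R$. If $u\notin P_i$, add the closed set $\{u\}$ to the family of $i$.

If $u\in P_i$, then $u$ is not final, since $c_i<D$. Also $u\notin W_i$. So under the move of $R$, less than a fraction $\eta$ of the challenges lead into any one member of the family. Hence the body of $R$ has a state outside $W_i$. This state has not been answered 0, and we add it to $P_i$.

In either situation we increase $c_i$ by 1. Again the invariants hold.

In both cases, a phase that increases $\sum_i c_i$ by $\Delta$ divides the number of leaves by at least $\max(2,2^{\Delta/2})$. The walk stops only when at most one copy is live. Then $\sum_i c_i\ge tD=3t^2$, so $U$ has at least $2^{3t^2/2}$ leaves. This is a contradiction. □

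It remains to construct a game that has a small strategy if a given formula is satisfiable, and is spreading otherwise. We need a version of the condenser of Kalev and Ta-Shma [7]. The statement and its proof are adapted from their work.

**Lemma 3** *Let $d,e\ge1$, let $q>d$ be prime, and let $\Theta\subseteq\mathbb F_q[z]$ be a set of polynomials of degree at most $d$ with $\#\Theta\cdot(de+1)<2^e$. Then there are sets $\mathrm{Bad}(\theta)\subseteq\mathbb F_q$, each of size at most $de^2$, such that distinct $\theta,\tilde\theta\in\Theta$ are incongruent modulo $(z-r)^e$ whenever $r\notin\mathrm{Bad}(\theta)\cup\mathrm{Bad}(\tilde\theta)$.*

**Proof:** For a multilinear $Q\in\mathbb F_q[\xi_0,\dots,\xi_{e-1}]$, write $Q[\theta]=Q(\theta,\theta',\dots,\theta^{(e-1)})$, using formal derivatives. This is a polynomial in $z$ of degree at most $de$. The conditions $Q[\theta]=0$ for $\theta\in\Theta$ are fewer than $2^e$ homogeneous linear equations in $2^e$ coefficients. Let $Q_0$ be a nonzero solution.

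If $Q_i$ is not constant, let $\xi_j$ be its highest variable and write $Q_i=\xi_jQ_{i+1}+R_i$, where $Q_{i+1}\ne0$ and $R_i$ contain only lower variables. After at most $e$ steps this ends in a nonzero constant. Let $\mathrm{Bad}(\theta)$ consist of the roots of those $Q_i[\theta]$ that are not the zero polynomial. There are at most $de^2$ such roots.

Suppose that $\theta\ne\tilde\theta$ are congruent modulo $(z-r)^e$ and that $r$ is bad for neither. Then $Q_i[\theta]$ and $Q_i[\tilde\theta]$ have the same value at $r$, so one is the zero polynomial exactly if the other is. Take the last $i$ for which they are zero. Then $Q_i$ is not constant and $Q_{i+1}[\theta](r)\ne0$. Let $\xi_j$ be the highest variable of $Q_i$.

Let $\nu$ be the multiplicity of $r$ as a root of $\theta-\tilde\theta$. Since $j<e\le\nu\le d<q$, the $j$-th derivative of $\theta-\tilde\theta$ has multiplicity exactly $\nu-j$ at $r$, and the lower derivatives have greater multiplicity. Hence
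$$0=Q_i[\theta]-Q_i[\tilde\theta]\equiv(\theta-\tilde\theta)^{(j)}\,Q_{i+1}[\theta]\not\equiv0\pmod{(z-r)^{\nu-j+1}},$$
a contradiction. □

Let $F$ be a 3-CNF formula of length $n\ge2$, and put $\lambda=\log(nt)$. Let $H$ be the least power of two with $H\ge512/\eta^3$. Construct the label cover instance for $\delta=\eta^2/(2H)$; its size is $2^{O(\lambda^2)}$. Identify $Y$ with a subset of $\{0,1\}^m$, where $2\le m=O(\lambda^2)$. Put
$$L=\lceil\log t\rceil,\qquad e_j=2^{j+3}\,m\log H\quad(0\le j\le L).$$
Let $q$ be the least prime with
$$q\ge\#\Sigma\qquad\text{and}\qquad q\ge2(L+1)m(m+1)e_L^3/\eta,$$
and identify $\Sigma$ with a subset of $\mathbb F_q$. The numbers $m$, $L$, $e_0$, $\log H$ and $\log q$ are all $\lambda^{O(1)}$.

A *claim* is a pair $(p,\alpha)$ of a *point* $p\in\mathbb F_q[z]^m$ and a *value* $\alpha\in\mathbb F_q[z]$. Its intended meaning is that the multilinear extension of the labelling of $Y$ has the value $\alpha$ at $p$.

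The game has *levels* $0,\dots,L$. Each level holds a *waiting list* of claims, an *active list* of claims, and a *buffer* of field elements. All of these are empty at the root. A play consists of $t$ *ticks*. Level $j$ groups the ticks into *rounds* of $2^j$ ticks, and the rounds into *epochs* of $m$ rounds. Every tick has three steps.

- **Question.** There is a single move. The challenge is a vertex $x\in X$, which is stored.
- **Answer.** The move is a label $\sigma\in\Sigma$, and the challenge is an edge $xy$ at $x$. The claim $(y,\pi_{xy}(\sigma))$ is appended to the waiting list of level 0. Both $x$ and $\sigma$ are then forgotten.
- **Merge.** The move appends $m(me_0+1)$ field elements to every buffer. The challenge is an element $r\in\mathbb F_q$. Then the levels $j=0,\dots,L$ are updated in this order, as follows.

If the tick ends round $i$ of an epoch of level $j$, we read from consecutive parts of the buffer one polynomial $\beta$ of degree at most $me_j$ for each active claim $(p,\alpha)$. We put $\theta=\alpha-p_i\beta$ and *rewrite* the claim by
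$$p_i:=(z-r)^{e_j},\qquad \alpha:=\theta+(z-r)^{e_j}\beta. \tag{1}$$
Then the buffer is emptied.

If moreover $i=m$, the epoch ends. In this case the move is allowed only if it gives all active claims of the level the same pair $(\theta,\beta)$. All coordinates have now been rewritten, so these claims have become identical. If there are any, one copy is appended to the waiting list of level $j+1$. Then the waiting list of level $j$ replaces its active list, and a new empty waiting list is started. No epoch of level $L$ ends during a play, since $m2^L>t$.

Finally, every challenge has as an extra component an arbitrary *tag* in $\{1,\dots,H\}$. The tag is stored for one step and has no other effect. A state consists of the number of steps made, the tag, the stored question if there is one, and all lists and buffers. The layer $V_a$ consists of the states reachable in $a$ steps.

In one epoch, level 0 receives $m$ claims and every other level receives at most two. So every list has at most $m$ claims, and the buffers are long enough. By induction, coordinates at level $j$ have degree at most $e_j$, while the values and the polynomials $\theta$ have degree at most $(m+1)e_j$.

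We can follow a claim through all rewritings and mergers. The place of the claim that *stems from* a given tick depends only on the time. A claim spends fewer than $2m2^j$ ticks at level $j$. Therefore
$$\text{a claim rewritten at level } j \text{ stems only from ticks fewer than } m2^{j+2} \text{ ticks ago.} \tag{2}$$

**Lemma 4** *The game has branching $2^{\lambda^{O(1)}}$ and can be constructed in time $2^{t\lambda^{O(1)}}$. If $F$ is satisfiable, the game has a strategy with $2^{\lambda^{O(1)}}$ states.*

**Proof:** Moves and challenges have $\lambda^{O(1)}$ bits, and a play has $3t$ steps. This gives the first assertion.

Take a labelling that satisfies all edges. Let $w$ be a multilinear polynomial over $\mathbb F_q$ in $m$ variables that agrees with it on $Y$. The prover answers every question $x$ by its label, and he maintains $\alpha=w(p)$ for every claim.

In round $i$, he chooses for the claim $(p,\alpha)$ the polynomial $\beta$ given by
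$$w(p_1,\dots,p_{i-1},\xi,p_{i+1},\dots,p_m)=\theta+\xi\beta .$$
Its degree is at most $(m-1)e_j$, and (1) preserves $\alpha=w(p)$. The active list does not change during a round, so he can write these polynomials into the buffer piece by piece, padded with zeros. In round $m$ all active points agree in their first $m-1$ coordinates. So the pairs $(\theta,\beta)$ agree, and the move is allowed.

A state reached in this way is determined by the number of steps, the tag, the question, and the lists of points. There are at most $2m(L+1)$ points, and each of their $m$ coordinates has at most $2+q(L+1)$ possible values. This leaves $2^{\lambda^{O(1)}}$ states. □

**Lemma 5** *If $F$ is unsatisfiable, the game is spreading.*

**Proof:** Let $a<b$ and $Z\subseteq V_b$, and suppose that $\mathrm{cl}(Z)$ meets $V_a$. Call the states of $\mathrm{cl}(Z)$ *winning*, and call a move good if it is good for $\mathrm{cl}(Z)$. Every winning state before layer $b$ has a good move, so all layers from $a$ to $b$ contain winning states.

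The winning successors of a winning state in $V_{b-1}$ carry at least $\eta H\ge16$ different tags. This settles the case $b-a\le4$. Otherwise, let $\tau+1,\dots,\tau+\ell$ be the ticks that lie entirely between the layers $a$ and $b$. Then $\ell\ge1$ and $b-a\le3\ell+4\le7\ell$.

For $h=0,\dots,\ell$ we construct a set of words $I_h\subseteq\{1,\dots,H\}^h$ with $\#I_h\ge2^{7h}$, and winning states $u_\omega\in V_{3(\tau+h)}$ for $\omega\in I_h$, with two properties.

- (A) All $u_\omega$ have the same points in the same places.
- (B) If $\omega$ and $\omega'$ first differ in letter $s$, then the claims stemming from tick $\tau+s$ have different values in $u_\omega$ and $u_{\omega'}$.

For $h=0$ take any winning state of $V_{3\tau}$. Now suppose that $I_{h-1}$ has been constructed.

*Question and answer.* Fix $\omega\in I_{h-1}$. For $y\in Y$, let $A_\omega(y)$ be the set of labels $\alpha$ for which appending $(y,\alpha)$ to the waiting list of level 0 in $u_\omega$ gives, with some tag, a winning state two layers later. At least a fraction $\eta$ of the questions $x$ lead from $u_\omega$ to a winning state, with some tag. For each such $x$ choose a good answer $\sigma_x$. Then $\pi_{xy}(\sigma_x)\in A_\omega(y)$ for at least a fraction $\eta^2$ of all edges.

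Label each $y$ by a random element of $A_\omega(y)$, if this set is nonempty. Each of the edges just found that has $\#A_\omega(y)<H$ is then satisfied with probability at least $1/H$. So these edges form at most a fraction $H\delta=\eta^2/2$ of all edges. Hence $\#A_\omega(y)\ge H$ for at least a fraction $\eta^2/2$ of the edges $xy$.

By averaging, there is a single $y$ with $\#A_\omega(y)\ge H$ for at least a fraction $\eta^2/2$ of the words $\omega$. Extend each such word in $H$ ways, corresponding to $H$ different labels in $A_\omega(y)$. We obtain a set $J$ of at least $(H\eta^2/2)\,\#I_{h-1}$ words of length $h$. Their winning states lie just before the merge step and satisfy (A) and (B).

*Merge.* Choose a good move in each of these states. Consider a level $j$ whose round ends in this tick, and a place on its active list. For every $\omega\in J$, the chosen move determines polynomials $\theta_\omega$ and $\beta_\omega$ for this place.

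Group the words by their first $\max(0,h-m2^{j+2})$ letters. A group has at most $H^{m2^{j+2}}=2^{e_j/2}$ words. We apply Lemma 3 to the set of polynomials $\theta_\omega$ of each group, with $e=e_j$ and $d=(m+1)e_j$. This is possible because $q>d$ and $de+1\le e_j^3<2^{e_j/2}$, where we use $e_j\ge32$.

Call $r$ *bad for* $\omega$ if it lies in $\mathrm{Bad}(\theta_\omega)$ for some level and place. At most $(L+1)m(m+1)e_L^3\le\eta q/2$ values are bad for $\omega$. At least $\eta q$ values of $r$ lead to a winning state, with some tag. By averaging, there is a single $r$ that, for at least a fraction $\eta/2$ of the words in $J$, is not bad and leads to a winning state. Let $I_h$ consist of these words, and let the $u_\omega$ be the winning states reached. Then
$$\#I_h\ge(H\eta^3/4)\,\#I_{h-1}\ge2^7\,\#I_{h-1}.$$

Property (A) holds because all words use the same $r$. For (B), let $\omega,\omega'\in I_h$ first differ in letter $s$. Passing on one of several identical claims changes no value. So we need only consider the case that the claim stemming from tick $\tau+s$ is rewritten, say at level $j$. By (2) we have $h-s<m2^{j+2}$, so $\omega$ and $\omega'$ are in the same group.

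Suppose the new values are equal. Then (1) gives $\theta_\omega\equiv\theta_{\omega'}$ modulo $(z-r)^{e_j}$. Lemma 3 gives $\theta_\omega=\theta_{\omega'}$, and hence $\beta_\omega=\beta_{\omega'}$. By (A), the old values $\theta+p_i\beta$ were then equal too. This contradicts (B) before the merge step, and completes the construction.

From layer $3(\tau+\ell)$ to layer $b$ at most a question and an answer remain, and these do not change existing claims. So the states $u_\omega$ with $\omega\in I_\ell$ lead to distinct states of $Z$. Hence $\#Z\ge2^{7\ell}\ge2^{b-a}$. □

**Theorem 6** *There is a constant $c$ for which the following hold.*

1. *For every $0<\varepsilon\le1$, 3SAT reduces to $\mathsf{Gap}((\log k)^\varepsilon)$ in deterministic quasi-polynomial time.*
2. *Let $g(k)\ge(\log\log k)^c$ for large $k$. If $\mathsf{Gap}(g)$ can be solved in time*
$$2^{(\log N)^{O(1)}}\cdot2^{2^{g(k)^{1/c}}},$$
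*then 3SAT can be solved in time $2^{n^{o(1)}}$.*

**Proof:** Given $F$ and $t$ with $2\le t\le n$, construct the game above. If every pattern violates some rule, let $T$ be the tree of Lemma 1.

If some pattern $P$ violates no rule, then the game has no strategy $S$, since a state of $P\cap S$ in the latest possible layer would be the head of a violated rule. So $F$ is unsatisfiable by Lemma 4. In this case let $T$ be the complete tree for the parity of $t^2$ attributes, whose minimal size is $2^{t^2}$.

By Lemmas 1, 2, 4 and 5 there is a constant $c_0$ such that, for large $n$ and $\Lambda=\lceil\log n\rceil^{c_0}$, the construction takes time at most $2^{t^2\Lambda}$ and
$$\begin{aligned}
F\text{ satisfiable}&\ \Longrightarrow\ \mathsf{minsize}(T)\le2^{t\Lambda},\\
F\text{ unsatisfiable}&\ \Longrightarrow\ \mathsf{minsize}(T)\ge2^{t^2}.
\end{aligned}$$

Put $c=2c_0+1$, and let $g$ be as in part 2. This includes the functions of part 1. Let $\kappa$ be least with $g(2^\kappa)\ge5\Lambda^2$, and put $k=2^\kappa$. For large $n$ we have $\kappa\ge5\Lambda^2$ and
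$$(\log\kappa)^c\le g(k)\le10\Lambda^2.$$
Thus $g(k)^{1/c}=o(\log n)$ and $\kappa=n^{o(1)}$.

Choose $t=\lfloor\kappa/\Lambda\rfloor$, so that $2\le t\le n$ and $t\ge\kappa/(2\Lambda)$. If $F$ is satisfiable, then $\mathsf{minsize}(T)\le k$. Otherwise
$$\mathsf{minsize}(T)\ge2^{\kappa^2/(4\Lambda^2)}>k^{(\log k)/g(k)}.$$
So we have reduced 3SAT to $\mathsf{Gap}(g)$ in time $2^{O(\kappa^2)}$.

For $g(k)=(\log k)^\varepsilon$ we have $\kappa=(\log n)^{O(1)}$, which proves part 1. In general, the time of the reduction and both factors of the time bound in part 2 are $2^{n^{o(1)}}$. This proves part 2. □

**Corollary 7** *Suppose that a quasi-polynomial time algorithm finds, for every tree $T$ of sufficiently large size $N$, an equivalent tree of size at most $\mathsf{minsize}(T)\cdot N/2^{\psi(N)}$.*

1. *If $\psi(N)=(\log N)^{1/2+\varepsilon}$ with $0<\varepsilon\le1/2$, then NP has quasi-polynomial time algorithms.*
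2. *If $\psi(N)=\sqrt{\log N}\,(\log\log N)^c$, then 3SAT can be solved in time $2^{n^{o(1)}}$.*

**Proof:** Take an instance $(T,k)$ from the preceding proof, with $k=2^\kappa$ large. Apply the algorithm repeatedly, as long as it at least halves the size. Let $N'$ be the last size reached. If $\mathsf{minsize}(T)\le k$, then $N'$ is bounded by a constant or $\psi(N')<\kappa+1$.

In the first part this gives $\log N'\le\kappa^{2-\varepsilon}$, and in the second $\log N'\le\kappa^2/(\log\kappa)^c$. So comparing $N'$ with $k^{(\log k)/g(k)}$ decides the instance, for $g(k)=(\log k)^\varepsilon$ and $g(k)=(\log\log k)^c$ respectively. The conclusions follow as in Theorem 6. □

## 4 Concluding remarks

To show that Theorem 6 leaves little room, we record a simple variant of the algorithm of Ehrenfeucht and Haussler [5]. Their algorithm is essentially the case $g=1$. A related trade of time for quality, for expected depth, appears in [10].

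**Proposition 8** *Given $T$, $k$ and an integer $1\le g\le\log k$, one can in time $N^{O(1)}k^{O(2^g\log k)}$ either conclude that $\mathsf{minsize}(T)>k$ or find an equivalent tree of size at most $k^{4(\log k)/g}$.*

**Proof:** Remove the attributes on which the function does not depend. If at least $k$ remain, then $\mathsf{minsize}(T)>k$. Otherwise put $b=2^g$. For a restriction $f$ of the function, $h\ge0$ and $1\le j<b$, define $\mathrm{Find}(f,h,j)$ by the first applicable rule.

1. If $f$ is constant, return a leaf.
2. If $h>0$ and $\mathrm{Find}(f|_{p=a},h-1,b-1)$ succeeds for some free attribute $p$ and value $a$, commit to one such choice. Test $p$, and obtain the other subtree from $\mathrm{Find}(f|_{p=1-a},h,j)$. Fail if that call fails.
3. Try all free attributes $p$ and all positive $j_0,j_1$ with $j_0+j_1=j$, obtaining the subtrees from $\mathrm{Find}(f|_{p=a},h,j_a)$. Fail if no choice works.

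By induction, the call succeeds whenever $\mathsf{minsize}(f)<(j+1)b^h$. In rule 2 this holds because restrictions do not increase the minimal size. In rule 3 the two subtrees of an optimal tree have sizes $s_0,s_1\ge b^h$, and $j_0=\lfloor s_0/b^h\rfloor$ works.

The part of the output built with one value of $h$ consists of fewer than $b$ paths, each of length less than $k$. So the output has size at most $(bk)^{h+1}$. A call leads to fewer than $k$ applications of rule 2, followed by at most $2bk$ calls with smaller $j$. Hence it causes $k^{O(b)}$ calls with the same $h$, and $k^{O(b(h+1))}$ calls in all. Now take $h=\lfloor(\log k)/g\rfloor$ and $j=b-1$. □

For constant $g$ it follows that $\mathsf{Gap}(g)$ can be solved in polynomial time, since instances with $N\le k^{(\log k)/g}$ are trivial. For any constant $C$, we can also take $k=2^{\lceil C\sqrt{\log N}\rceil}$ and $g$ a large constant, and return $T$ itself on failure. This achieves the factor $N/2^{C\sqrt{\log N}}$ in polynomial time. So the second part of Corollary 7 is optimal up to the power of $\log\log N$.

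For $g\ge\log\log k$, the proposition with parameter $4g$ solves $\mathsf{Gap}(g)$ in time $N^{O(1)}2^{2^{O(g)}}$. (If $4g>\log k$, exhaustive search does so.) The doubly exponential bound in Theorem 6 thus has the right form. Moreover, for $g=o(\log k)$ the running time is $2^{N^{o(1)}}$, since we may assume $k\le N$. Such gaps are therefore not NP-hard under polynomial time reductions, unless 3SAT can be solved in time $2^{n^{o(1)}}$.

We have not tried to optimize $c$. It remains open whether $\mathsf{Gap}(g)$ can be solved in polynomial time for some unbounded function $g$.
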